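# The Exact Expansion Ratio of Mahalanobis Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis hard thresholding maps a vector $w\in\mathbb R^p$ to a $k$-sparse vector $\mathcal H_{A,k}(w)$ that is nearest to it in the seminorm of a positive semi-definite matrix $A$. Yuan and Li (2020) proved that this map enlarges the distance to any $\bar k$-sparse vector $\bar w$ by a factor $1+\mathcal O(\kappa\sqrt{\bar k/(k-\bar k)})$, where $\kappa$ is a restricted condition number of $A$. We determine the best possible factor for every $\kappa$, $\bar k$, $k$ and $p$. Our formula implies

$$\|\mathcal H_{A,k}(w)-\bar w\|_A\le\left(1+\sqrt{\frac{\kappa\bar k}{k-\bar k+\kappa\bar k}}\right)\|w-\bar w\|_A,$$

and the square-root term is asymptotically exact as $\kappa\to\infty$. The sparsity needed for near non-expansion is therefore of order $\kappa\bar k$ instead of $\kappa^2\bar k$. We also find the exact factors for swap-based local minimizers and for fixed points of hard thresholding pursuit. These show that the improved order is reached only when nearly $\bar k$ coordinates can be exchanged at once. We give applications to preconditioned sparse regression and low-rank projection.

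**Keywords:** hard thresholding, Mahalanobis distance, restricted condition number, local search.

## 1. Introduction

For $A\succeq0$, write $\|h\|_A^2=h^\top Ah$. The Mahalanobis hard thresholding (MHT) operator is

$$\mathcal H_{A,k}(w)\in\arg\min_{\|\theta\|_0\le k}\|\theta-w\|_A^2,\tag{1}$$

with ties broken arbitrarily. Its *expansion ratio* at a $\bar k$-sparse target $\bar w$ is $\|\mathcal H_{A,k}(w)-\bar w\|_A/\|w-\bar w\|_A$. For $\bar k\le k$, the triangle inequality bounds this ratio by $2$. For $A=I$, its worst-case value was found by Shen and Li (2018).

Let $\lambda_{\max}(A,s)$ and $\lambda_{\min}(A,s)$ be the extreme values of $\|h\|_A^2$ over $s$-sparse unit vectors, and let $\kappa(A,s)$ be their ratio. The main theorem of Yuan and Li (2020, Theorem 3) states that, for $k>\bar k$,

$$\|\mathcal H_{A,k}(w)-\bar w\|_A^2\le\min\left\{4,\ 1+3\kappa(A,2k)\sqrt{\frac{3\bar k}{k-\bar k}}\right\}\|w-\bar w\|_A^2.\tag{2}$$

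They note that the numerical constants may be improvable, and they give no lower bound. This paper answers the following question:

*What is the worst-case expansion ratio of MHT at a given restricted condition number?*

### 1.1. Motivation

The dependence on $\kappa$ determines how much extra sparsity an estimator needs. To certify a ratio of $1+\epsilon$, the bound (2) requires $k$ of order $\kappa^2\bar k/\epsilon^2$. Its proof uses only a stationarity property of the minimizer, and a short argument shows that global optimality gives more.

Let $u=\mathcal H_{A,k}(w)$, and let sets $S$ and $\bar S$ of sizes $k$ and $\bar k$ contain the supports of $u$ and $\bar w$. Let $w'$ be the $A$-orthogonal projection of $w$ onto the vectors supported on $S\cup\bar S$. Delete from $w'$ its $|\bar S\setminus S|$ entries of smallest magnitude in $S\setminus\bar S$. As in Jain et al. (2014), the resulting $k$-sparse vector $\theta$ satisfies $\|\theta-w'\|^2\le(\bar k/k)\|w'-\bar w\|^2$. Optimality gives $\|u-w'\|_A\le\|\theta-w'\|_A$, so

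$$\|u-\bar w\|_A\le\left(1+\sqrt{\frac{\lambda_{\max}(A,\bar k)}{\lambda_{\min}(A,k+\bar k)}\cdot\frac{\bar k}{k}}\right)\|w-\bar w\|_A.\tag{3}$$

This argument does not refit the remaining entries, and it ignores the angle between the two supports in the metric $A$. Both effects enter the exact answer. It also exchanges up to $\bar k$ coordinates at once, which raises the question of whether smaller exchanges would suffice.

### 1.2. Main results

For this summary let $p\ge k+\bar k$; smaller dimensions are covered in Section 3. Theorem 4 shows that the worst-case expansion ratio over all $A$ with $\kappa(A,k+\bar k)\le\kappa$ is exactly

$$\Lambda_*=\max_{1\le x\le\kappa}\frac{\tau_x+\sqrt{\tau_x^2+4\tau_xc_x+4}}2,\qquad \tau_x=\sqrt{\frac{\bar kx}{k-\bar k+\bar kx}},\qquad c_x=\sqrt{\frac{(x-1)(\kappa-x)}{x(\kappa+1-x)}}.$$

This is strictly smaller than the ratio allowed by (2) for every choice of parameters. It lies between $1+\tau_\kappa/2$ and $1+\tau_\kappa$. Hence, for small $\epsilon$, sparsity of order $\kappa\bar k/\epsilon^2$ is necessary and sufficient for a ratio of $1+\epsilon$.

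Theorem 7 gives the exact ratio for points that cannot be improved by exchanging at most $q\le\bar k$ coordinates and refitting. In the nearly non-expansive regime, this ratio is

$$1+\Theta\left(\sqrt{\frac{\kappa q+\kappa^2(\bar k-q)}{k}}\right).$$

Theorem 9 gives the exact ratio under the stationarity conditions used to prove (2). It shows that those conditions alone cannot improve the order of (2).

**Paper organization.** Section 2 discusses earlier work. Section 3 states the expansion bounds, and Section 4 gives two applications. Section 5 compares the bounds numerically, and Section 6 concludes. Full proofs are in the appendices.

## 2. Related Work

For Euclidean hard thresholding, Jain et al. (2014) bounded the truncation residual, and Li et al. (2016) and Shen and Li (2018) obtained dimension-free expansion bounds. The bound of Shen and Li is tight. We borrow two devices from its proof: minimizing a quadratic over the target, and building extremal vectors from entries of equal magnitude.

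Yuan and Li (2020) introduced the problem for general $A$. They also treated approximate solutions computed by hard thresholding pursuit (HTP; Foucart, 2011). We know of no later improvement of (2) in the literature, although better constants can be deduced from Liu and Barber (2018). Their Lemma 1 shows that Euclidean hard thresholding has relative concavity $\frac12\sqrt{\bar k/k}$. Applied at a minimizer $u$ of (1), it gives $\langle\bar w-u,A(w-u)\rangle\le\frac\kappa2\sqrt{\bar k/k}\,\|\bar w-u\|_A^2$. The expansion ratio is therefore at most

$$\left(1-\tfrac\kappa2\sqrt{\bar k/k}\right)^{-1}\qquad\text{when }k>\kappa^2\bar k/4.\tag{4}$$

This still requires sparsity quadratic in $\kappa$.

A different goal is to match the objective value of a $\bar k$-sparse vector. Axiotis and Sviridenko (2020) achieve this efficiently with sparsity $\mathcal O(\kappa\bar k)$, and they show that a single-swap pursuit method needs sparsity of order $\kappa^2\bar k$. Lin et al. (2026) prove, under a small-set expansion hypothesis, that efficient algorithms cannot use a smaller power of $\kappa$ than the first. Matching the objective value implies, by itself, only the ratio $2$.

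Our notions of local optimality follow Beck and Eldar (2013) and Hazimeh and Mazumder (2020). The thresholds in Theorems 7 and 9 resemble those for spurious solutions of low-rank factorization (Zhang, 2022; McRae and Zhang, 2026). Comparing a minimizer with an unbiased random sparse vector is Maurey's method (Pisier, 1981; see also Shalev-Shwartz et al., 2010). The penalized inequality that it yields here is related to the quadratic envelopes of Carlsson et al. (2018). Our new step is to show that a two-dimensional form of this inequality captures the worst case exactly.

## 3. Estimation Error Analysis of MHT

Fix integers $1\le\bar k\le k<p$ and a real number $\kappa\ge1$. Put

$$m=\min\{\bar k,p-k\},\qquad \ell=k-\bar k+m.$$

Thus $(m,\ell)=(\bar k,k)$ when $p\ge k+\bar k$. An *instance* consists of a vector $w\in\mathbb R^p$, a $\bar k$-sparse vector $\bar w$, and a matrix $A\succeq0$ such that, for some $L>0$,

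$$\frac L\kappa\|h\|^2\le\|h\|_A^2\le L\|h\|^2\qquad\text{whenever }\|h\|_0\le k+m.\tag{5}$$

Since $k+m\le2k$, one may take $\kappa=\kappa(A,2k)$ whenever that number is finite. We write $f(\theta)=\|\theta-w\|_A^2$.

### 3.1. A key lemma

We treat global and local minimizers together.

**Definition 1** *Let $q\ge1$ be an integer. A vector $u$ is $q$-stable if its support lies in a set $S$ of size $k$ such that $f(u)\le f(\theta)$ for every $k$-sparse $\theta$ with $|\mathrm{supp}(\theta)\setminus S|\le q$.*

These are the terminal points of a local search that exchanges up to $q$ coordinates and refits all coefficients. A minimizer of (1) is $q$-stable for every $q$.

For $x\in[1,\kappa]$, let $y_x=\kappa+1-x$ and $z_x=\sqrt{(x-1)(\kappa-x)}$.

**Lemma 2** *Let $1\le q\le m$ and $\Lambda>1$. The bound*

$$\|u-\bar w\|_A\le\Lambda\|w-\bar w\|_A\tag{6}$$

*holds for every instance and every $q$-stable $u$ if and only if, for all $x\in[1,\kappa]$,*

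$$q\left(\Lambda\sqrt x+\frac{z_x}{\sqrt{y_x}}\right)^2+(m-q)\Lambda^2\left(\sqrt{xy_x}+\Lambda z_x\right)^2\le(\ell-q+qx)(\Lambda^2-1)^2.\tag{7}$$

*If (7) fails for some $x$, there is a counterexample to (6) with $\kappa^{-1}I\preceq A\preceq I$. When $q=m$, the counterexample can be chosen so that $u$ is the unique minimizer of (1).*

**Proof** We eliminate the common support of $u$ and $\bar w$ and pass to the plane spanned by their remaining parts. Averaging over random exchanges gives one quadratic inequality in that plane. Conversely, every planar configuration satisfying this inequality comes from an instance. The details are in Appendix B.1. ■

**Remark 3** *The second term of (7) can be of order $\kappa^2$, whereas the first is at most of order $\kappa$. The second term vanishes at $q=m$, which accounts for the improvement over (2).*

### 3.2. Results for exact MHT

Define

$$\tau_x=\sqrt{\frac{mx}{k-\bar k+mx}},\qquad c_x=\frac{z_x}{\sqrt{xy_x}},\qquad \Lambda_*=\max_{1\le x\le\kappa}\frac{\tau_x+\sqrt{\tau_x^2+4\tau_xc_x+4}}2.$$

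**Theorem 4 (Exact expansion ratio of MHT)** *For every instance and every minimizer in (1),*

$$\|\mathcal H_{A,k}(w)-\bar w\|_A\le\Lambda_*\|w-\bar w\|_A.$$

*No smaller constant is valid, even for instances with $\kappa^{-1}I\preceq A\preceq I$ and a unique minimizer. Moreover,*

$$\max\left\{\frac12,\ 1-\frac3{4\sqrt\kappa}\right\}\tau_\kappa\ \le\ \Lambda_*-1\ <\ \tau_\kappa\ \le\ \sqrt{\frac{\kappa\bar k}{k-\bar k+\kappa\bar k}}.\tag{8}$$

**Proof** At $q=m$, condition (7) becomes $\tau_x(\Lambda+c_x)\le\Lambda^2-1$. Solving for $\Lambda$ gives the formula. Appendix B.2 completes the argument. ■

**Remark 5** *Since $\tau_\kappa\le1$, inequality (8) implies for $k>\bar k$ that*

$$\Lambda_*^2<1+3\tau_\kappa\le\min\left\{4,\ 1+3\sqrt{\frac{\kappa\bar k}{k-\bar k}}\right\}.$$

*Compared with (2), the factor $\kappa(A,2k)$ is replaced by $\sqrt{\kappa(A,k+m)/3}$. The lower bound uses matrices whose ordinary condition number is at most $\kappa$. Thus $\Lambda_*$ is also the exact constant under the hypothesis $\kappa(A,2k)\le\kappa$.*

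**Remark 6** *For $\kappa=1$ and $\rho=m/\ell$, we obtain $\Lambda_*^2=1+\frac12(\rho+\sqrt{\rho^2+4\rho})$, which is the constant of Shen and Li (2018, Theorem 1). For $k=\bar k$, a case that (2) does not cover, we obtain*

$$\Lambda_*=\frac{1+\sqrt{5+4\delta}}2,\qquad\delta=\frac{\kappa-1}{\kappa+1}.$$

*For any fixed $\bar k\le k<p$, we have $\Lambda_*\to2$ as $\kappa\to\infty$. No bound below $2$ therefore holds uniformly over $A$.*

### 3.3. Results for inexact MHT

Problem (1) is NP-hard in general, so we next ask how much of Theorem 4 holds at local solutions. Let $\Lambda_q$ be the smallest $\Lambda>1$ satisfying (7) for all $x\in[1,\kappa]$, with $\Lambda_q=\infty$ if there is none.

**Theorem 7 (Exact expansion ratio of local search)** *For $1\le q\le m$, the best constant in (6) over all instances and all $q$-stable points is $\Lambda_q$. It is finite if and only if*

$$(m-q)\kappa<m+2\sqrt{\ell(m-q)}.\tag{9}$$

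*If (9) fails, some instance with $w=\bar w$ has a $q$-stable point $u\ne\bar w$. With $\chi=\sqrt{(\kappa q+\kappa^2(m-q))/\ell}$, we have*

$$\Lambda_q\ge1+\frac{\chi}{2\sqrt{1+\chi^2}},\qquad\text{and}\qquad\Lambda_q\le\frac1{1-\chi}\quad\text{if }\chi<1.$$

**Proof** The first claim is Lemma 2. The threshold comes from comparing the coefficients of $\Lambda^4$ in (7). The calculations are in Appendix B.3. ■

**Remark 8** *Let $p\ge k+\bar k$, and consider the regime $\chi\le1/2$. Even for $q=\lfloor0.99\bar k\rfloor\ge1$, the excess $\Lambda_q-1$ has order $\kappa\sqrt{\bar k/k}$. The order $\sqrt{\kappa\bar k/k}$ is reached precisely when $\bar k-q=\mathcal O(\bar k/\kappa)$. At $q=\bar k$, local search has the same worst-case ratio as global minimization.*

For $\nu>0$, call $u$ *$\nu$-stationary* if its support lies in a set $S$ of size $k$ with

$$A_{S,:}(u-w)=0,\qquad\min_{i\in S}|u_i|\ge\|A(u-w)\|_\infty/\nu.$$

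When $u$ has $k$ nonzero entries, these are the hypotheses of Yuan and Li (2020, Lemma 1). Every fixed point of HTP applied to $f/2$ with step size $1/\nu$ is $\nu$-stationary.

**Theorem 9 (Exact expansion ratio of stationary points)** *Fix $L$ in (5), and let $\omega=(\nu/L)\sqrt{m/\ell}$. If $\omega(\kappa-1)<2$, the best constant in (6) over all instances and all $\nu$-stationary points is*

$$\Lambda_{\rm st}=\frac{\omega(\kappa+1)+\sqrt{\omega^2(\kappa+1)^2-8\omega(\kappa-1)+16}}{4-2\omega(\kappa-1)}.$$

*It satisfies $\Lambda_{\rm st}^2\ge1+\omega\kappa$, and $\Lambda_{\rm st}^2\le(1-\omega\kappa)^{-1}$ when $\omega\kappa<1$. If $\omega(\kappa-1)\ge2$, no finite constant is valid.*

**Proof** The same planar reduction applies, with stationarity in place of the exchange inequality. See Appendix B.4. ■

**Remark 10** *Yuan and Li (2020, Theorem 5) analyze HTP with $\nu=2L$. They obtain the squared ratio $1+6\kappa\sqrt{3\bar k/(k-\bar k)}$ for $k\ge(1+12\kappa^2)\bar k$. For $p\ge k+\bar k$, the exact squared ratio of such stationary points is $1+(2+o(1))\kappa\sqrt{\bar k/k}$ as $\kappa^2\bar k/k\to0$. It is finite precisely when $k>(\kappa-1)^2\bar k$. The lower bound concerns the worst stationary point, which HTP need not reach from a given initialization.*

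## 4. Implications

### 4.1. MSE analysis of preconditioned HTP

Consider the linear model $Y=X\bar w+\varepsilon$ with $X\in\mathbb R^{n\times p}$. Let $F(\theta)=\frac1{2n}\|Y-X\theta\|^2$ and $H=X^\top X/n$. The mean squared error (MSE) of $\theta$ is $\|\theta-\bar w\|_H^2$.

Let $\tilde H$ be a symmetric matrix with $\|\tilde H-H\|\le\gamma$. The preconditioned HTP method of Yuan and Li (2020, Algorithm 2) starts at $w^{(0)}=0$ and iterates

$$w^{(t)}\in\arg\min_{\|\theta\|_0\le k}\ \langle\nabla F(w^{(t-1)}),\theta\rangle+\tfrac12\|\theta-w^{(t-1)}\|^2_{\tilde H+\gamma I}.$$

As in their Theorem 9, we assume that these subproblems are solved exactly.

**Corollary 11 (MSE bound with linear sparsity overhead)** *Let $s=2k+\bar k\le p$, $\mu=\lambda_{\min}(H,s)>0$, $\tilde\kappa=(\lambda_{\max}(H,s)+2\gamma)/\mu$ and $\epsilon=\mu/(\mu+2\gamma)$. If $k\ge(1+4\tilde\kappa/\epsilon^2)\bar k$, then*

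$$\|w^{(t)}-\bar w\|_H\le\left(1-\frac\epsilon2\right)^t\|\bar w\|_{\tilde H+\gamma I}+\frac{3\Gamma}\epsilon,\qquad\Gamma=\max_{|U|\le s}\|\nabla_UF(\bar w)\|_{H_{UU}^{-1}}.$$

**Proof** We insert Theorem 4 into the contraction argument of Yuan and Li. Appendix C.1 gives the details. ■

**Remark 12** *For independent centered $\sigma^2$-sub-Gaussian noise, Yuan and Li (2020, Lemma 23) show that $\Gamma^2=\mathcal O\big(\sigma^2(s\log(ep/s)+\log(1/\delta))/n\big)$ with probability at least $1-\delta$. Corollary 11 thus gives the MSE of their Theorem 9, whose proof requires $k\ge(1+108\tilde\kappa^2/\epsilon^2)\bar k$.*

### 4.2. Low-rank projection

The closed-form bound in (8) also holds with rank in place of sparsity.

**Proposition 13 (Expansion bound for rank constraints)** *Let $\bar k<k$ and $k+\bar k\le p$. Let $\|\cdot\|_{\mathsf A}^2$ be a positive semi-definite quadratic form on $\mathbb R^{p\times p}$ with $(L/\kappa)\|Z\|_F^2\le\|Z\|_{\mathsf A}^2\le L\|Z\|_F^2$ whenever $\operatorname{rank}Z\le k+\bar k$. If $U$ minimizes $\|U-W\|_{\mathsf A}$ over matrices of rank at most $k$, and $\operatorname{rank}\bar W\le\bar k$, then*

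$$\|U-\bar W\|_{\mathsf A}\le(1+\tau_\kappa)\|W-\bar W\|_{\mathsf A}.$$

*No constant smaller than $\Lambda_*$ is valid.*

**Proof** The upper bound samples terms of a singular value decomposition. The lower bound embeds vector instances as diagonal matrices. See Appendix C.2. ■

## 5. Numerical Illustration

The table evaluates the bounds on the unsquared expansion ratio for $p\ge k+\bar k$. We use the same $\kappa$ in every column and report the trivial value $2$ where an earlier bound gives nothing better.

| $\kappa$ | $k/\bar k$ | Bound (2) | Bound (4) | Range for $\Lambda_*$ from (8) |
|---|---|---|---|---|
| 10 | $10^3$ | 1.626 | 1.188 | [1.075, 1.100] |
| 100 | $10^3$ | 2 | 2 | [1.279, 1.302] |
| 100 | $10^4$ | 2 | 2 | [1.092, 1.100] |
| 100 | $10^6$ | 1.233 | 1.053 | [1.009, 1.010] |

## 6. Conclusions

We determined the worst-case expansion ratio of MHT for all dimensions, sparsity levels and restricted condition numbers. In the nearly non-expansive regime, its excess over one scales with $\sqrt\kappa$. The linear dependence in the earlier bound is the true behavior of stationary points, and it persists for local search until almost $\bar k$ coordinates can be exchanged. These results describe the minimizers and do not give a faster way to compute them. For rank constraints, we have located the best constant in $[\Lambda_*,1+\tau_\kappa]$, and we leave open whether it equals $\Lambda_*$.

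## References

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.

A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283, 2018.

S. Foucart. Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563, 2011.

H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68(5):1517–1537, 2020.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*, pages 685–693, 2014.

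X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. In *International Conference on Machine Learning*, pages 917–925, 2016.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

J. Shen and P. Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18(208):1–42, 2018.

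X.-T. Yuan and P. Li. Nearly non-expansive bounds for Mahalanobis hard thresholding. In *Conference on Learning Theory*, PMLR 125:3787–3813, 2020.

R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

## Appendix A. Preliminaries and Technical Lemmas

**Notation.** For an index set $C$, let $\mathbb R^C$ be the space of vectors supported on $C$. We write $v_C$ for the vector obtained from $v$ by zeroing the entries outside $C$, and $\mathbf 1_C$ for the indicator of $C$.

A *planar model* is a triple $(B,a,r)$ with $a,r\ge0$ and

$$B=\begin{pmatrix}x&-z\\-z&y\end{pmatrix},\qquad I\preceq B\preceq\kappa I.$$

The matrix inequalities imply $x,y\in[1,\kappa]$ and

$$z^2\le(x-1)(y-1),\qquad z^2\le(\kappa-x)(\kappa-y).\tag{10}$$

Given a planar model, set

$$G=B^{-1},\qquad c=\frac z{\sqrt{xy}}\in(-1,1),\qquad w^\circ=(\sqrt x\,a,\ \sqrt y\,r),\qquad u^\circ=(\sqrt x\,(a+cr),\ 0).$$

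Direct multiplication gives

$$G(w^\circ-u^\circ)=(0,\ r/\sqrt y),\qquad\|w^\circ-u^\circ\|_G=r.\tag{11}$$

In particular, $u^\circ$ is the unique point of the first coordinate axis that is $G$-nearest to $w^\circ$.

For $0\le j\le m$, define the following affine function of $j$:

$$\Delta(j)=jxa^2+(m-j)xy(a+cr)^2-(\ell-j+jx)r^2.$$

For $1\le j\le m$, put $\alpha=j/m$ and $\beta=j/\ell$, and define

$$\Phi(j)=\min_{t\in\mathbb R^2}\left\{\big\|((1-\beta)t_1,\alpha t_2)-w^\circ\big\|_G^2+\beta(1-\beta)t_1^2+\alpha(1-\alpha)t_2^2\right\}.$$

**Lemma 14** *Every planar model has the following properties.*

*(i) For $\Lambda>1$ and $\lambda=\Lambda^2-1$,*

$$\min_{\bar t\in\mathbb R}\left\{\Lambda^2\|w^\circ-(0,\bar t)\|_G^2-\|u^\circ-(0,\bar t)\|_G^2\right\}=\frac{(\lambda a-(\Lambda+c)r)(\lambda a+(\Lambda-c)r)}\lambda.$$

*(ii) For $1\le j\le m$, the number $\Phi(j)-r^2$ is a positive multiple of $\Delta(j)$.*

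*(iii) If $1\le q\le m$ and $\Delta(q)\ge0$, then $\Delta(j)\ge0$ for $1\le j\le q$. These inequalities are strict if $\Delta(q)>0$.*

**Proof** (i) Write $w^\circ-(0,\bar t)=\big(\sqrt x\,a,\ \sqrt y\,(b\sqrt{1-c^2}-ca)\big)$, where $b$ ranges over $\mathbb R$. The squared $G$-norm of this vector is $a^2+b^2$. By (11), the expression to be minimized is

$$\lambda(a^2+b^2)+2r\big(b\sqrt{1-c^2}-ca\big)-r^2.$$

Its minimum over $b$ is $\lambda a^2-2car-r^2-(1-c^2)r^2/\lambda$. This equals $\big((\lambda a-cr)^2-\Lambda^2r^2\big)/\lambda$, which factors as stated.

(ii) Let $d_1=(\ell-j)/j$. First suppose $j<m$, and put $d_2=j/(m-j)$ and $D=\operatorname{diag}(d_1,d_2)$. Substituting $v=((1-\beta)t_1,\alpha t_2)$ gives

$$\Phi(j)=\min_v\left\{\|v-w^\circ\|_G^2+v^\top D^{-1}v\right\}=(w^\circ)^\top(B+D)^{-1}w^\circ.$$

Expanding the inverse yields

$$\det(B+D)\,(\Phi(j)-r^2)=xy(a+cr)^2+d_2\big(xa^2-(x+d_1)r^2\big)=\frac{\Delta(j)}{m-j}.$$

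Now suppose $j=m$. Then $t_2$ is unpenalized, and minimizing over it leaves

$$\big((1-\beta)t_1-\sqrt x\,a\big)^2/x+\beta(1-\beta)t_1^2.$$

The minimum over $t_1$ is $xa^2/(x+d_1)$, including when $\beta=1$. Hence $m(x+d_1)(\Phi(m)-r^2)=\Delta(m)$.

(iii) Since $\Delta$ is affine, it suffices to prove $\Delta(0)\ge0$. Suppose instead that $\Delta(0)<0$, so that $\sqrt{mxy}\,|a+cr|<\sqrt\ell\,r$. By (10) and the Cauchy–Schwarz inequality,

$$\sqrt{mxy}\,a<\big(\sqrt\ell+\sqrt m\,|z|\big)r\le\big(\sqrt\ell+\sqrt{m(x-1)}\sqrt{y-1}\big)r\le\sqrt{(\ell-m+mx)y}\;r.$$

Thus $\Delta(m)<0$ as well. Then $\Delta$ is negative throughout $[0,m]$, contradicting $\Delta(q)\ge0$. ■

Let $B_x$ denote the matrix $B$ with entries $(x,y,z)=(x,y_x,z_x)$. It has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are $1$ and $\kappa$. The next lemma shows that these matrices are the worst ones.

**Lemma 15** *Fix $\Lambda>1$, and let*

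$$F_1(B)=\Lambda\sqrt x+|z|/\sqrt y,\qquad F_2(B)=\sqrt{xy}+\Lambda|z|.$$

*If $I\preceq B\preceq\kappa I$, there is $x'\in[1,x]$ with $F_1(B)\le F_1(B_{x'})$ and $F_2(B)\le F_2(B_{x'})$.*

**Proof** Suppose first that $x+y\le\kappa+1$, and take $x'=x$. Then $y\le y_x$, and (10) gives

$$z^2\le(x-1)(y_x-1)=z_x^2,\qquad z^2/y\le(x-1)(1-1/y_x)=z_x^2/y_x.$$

Both claims follow.

Suppose next that $x+y>\kappa+1$. Write $x=\kappa\cos^2\varphi$ and $y=\kappa\cos^2\psi$ with $\varphi,\psi\in[0,\pi/2)$. By (10), $|z|\le\kappa\sin\varphi\sin\psi$. Hence $F_i(B)\le g_i(\varphi,\psi)$, where

$$g_1=\sqrt\kappa\,(\Lambda\cos\varphi+\sin\varphi\tan\psi),\qquad g_2=\kappa(\cos\varphi\cos\psi+\Lambda\sin\varphi\sin\psi).$$

We have $\partial_\psi g_1\ge0$, and the other partial derivatives are

$$\begin{aligned}\partial_\varphi g_1&=\sqrt\kappa\cos\varphi\,(\tan\psi-\Lambda\tan\varphi),\\ \partial_\varphi g_2&=\kappa\cos\varphi\cos\psi\,(\Lambda\tan\psi-\tan\varphi),\\ \partial_\psi g_2&=\kappa\cos\varphi\cos\psi\,(\Lambda\tan\varphi-\tan\psi).\end{aligned}$$

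Both functions are therefore nondecreasing in $\psi$ where $\tan\psi\le\Lambda\tan\varphi$, and nondecreasing in $\varphi$ where $\tan\psi\ge\Lambda\tan\varphi$.

Increase the appropriate angle until $\tan\psi=\Lambda\tan\varphi$, and then follow that curve towards $(\pi/2,\pi/2)$. Along this path neither $g_1$ nor $g_2$ decreases, while $\kappa(\cos^2\varphi+\cos^2\psi)$ tends to zero. Stop at the first point of the path where this quantity equals $\kappa+1$, and set $x'=\kappa\cos^2\varphi$ there. Then $1\le x'\le x$, $\kappa\cos^2\psi=y_{x'}$ and $\kappa\sin\varphi\sin\psi=z_{x'}$. At this point $g_i=F_i(B_{x'})$ for $i=1,2$. ■

## Appendix B. Proofs of Main Results in Section 3

Dividing $A$ and $\nu$ by $L$, we assume $L=1$ throughout this appendix.

### B.1. Proof of Lemma 2

We first pass from an instance to a planar model.

**Lemma 16** *Let $\Lambda>1$. Suppose that $u$ minimizes $f$ over $\mathbb R^S$, where $|S|=k$, and that (6) fails. Then there is a planar model with $r=1$ and*

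$$0\le a<\frac{\Lambda+c}{\Lambda^2-1}$$

*that has the following properties.*

*(a) If $1\le q\le m$ and $u$ is $q$-stable with the set $S$, then $\Delta(q)\ge0$.*

*(b) If $u$ is $\nu$-stationary with the set $S$, then $\omega\sqrt{xy}\,|a+c|\ge1$.*

**Proof** Choose $\bar S\supseteq\mathrm{supp}(\bar w)$ of size $\bar k$, and put

$$C=S\cap\bar S,\qquad N=S\setminus\bar S,\qquad T=\bar S\setminus S.$$

If $T$ were empty, Pythagoras' theorem would give (6). Hence $1\le|T|\le m$ and $|N|=k-\bar k+|T|$. It follows that

$$|T|/|N|\le m/\ell,\qquad|S\cup\bar S|\le k+m.\tag{12}$$

*Construction of the model.* Choose Euclidean unit vectors $v_1\in\mathbb R^N$ and $v_2\in\mathbb R^T$ with $u_N\in\mathbb Rv_1$ and $\bar w_T\in\mathbb Rv_2$. The space $E=\mathbb R^C\oplus\operatorname{span}(v_1,v_2)$ contains $u$ and $\bar w$. By (5) and (12), $A$ is positive definite on $E$.

Let $\Pi$ be the $A$-orthogonal projection onto $\mathbb R^C$. For $t\in\mathbb R^2$, set $Jt=(I-\Pi)(t_1v_1+t_2v_2)$, and define $G$ by

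$$t^\top Gt=\|Jt\|_A^2=\min_{\zeta\in\mathbb R^C}\|t_1v_1+t_2v_2+\zeta\|_A^2.$$

By (5), $\kappa^{-1}I\preceq G\preceq I$. Put $B=G^{-1}$.

Decompose $w=\Pi w+Jw^\circ+w^\perp$, where $w^\perp$ is $A$-orthogonal to $E$. After changing the signs of $v_1$ and $v_2$ if necessary, we can write $w^\circ=(\sqrt x\,a,\sqrt y\,r)$ with $a,r\ge0$. For $\zeta\in\mathbb R^C$ and $t\in\mathbb R^2$,

$$f(\zeta+Jt)=\|\zeta-\Pi w\|_A^2+\|t-w^\circ\|_G^2+\|w^\perp\|_A^2.\tag{13}$$

The vector $u$ minimizes (13) subject to $t_2=0$. Thus $u=\Pi w+Ju^\circ$ and $f(u)=r^2+\|w^\perp\|_A^2$. Also $\bar w=\bar\zeta+J(0,\bar t)$ for some $\bar\zeta\in\mathbb R^C$ and $\bar t\in\mathbb R$. The failure of (6) now reads

$$(\Lambda^2-1)\|\bar\zeta-\Pi w\|_A^2+\Lambda^2\|w^\perp\|_A^2+\Lambda^2\|w^\circ-(0,\bar t)\|_G^2-\|u^\circ-(0,\bar t)\|_G^2<0.$$

The minimum in Lemma 14(i) is therefore negative. Its second factor is nonnegative, so $(\Lambda^2-1)a<(\Lambda+c)r$. In particular $r>0$. We divide $w$, $\bar w$ and $u$ by $r$, which preserves all hypotheses and makes $r=1$.

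*Proof of (a).* Let $\alpha=q/m$ and $\beta=q/\ell$. Draw $\vartheta$ uniformly from $[0,1)$. Then draw uniformly random subsets $T'\subseteq T$ and $N'\subseteq N$ of sizes

$$|T'|=\lfloor\alpha|T|+\vartheta\rfloor,\qquad|N'|=\lfloor\beta|N|+\vartheta\rfloor.$$

We have $\alpha|T|\le q$, and $\alpha|T|\le\beta|N|$ by (12). Hence $|T'|\le\min\{q,|N'|\}$ in every outcome. Each element of $T$ lies in $T'$ with probability $\alpha$, and each element of $N$ lies in $N'$ with probability $\beta$.

Fix $t\in\mathbb R^2$, and define

$$\bar\theta=\Pi w+J((1-\beta)t_1,\alpha t_2),\qquad\theta=\bar\theta_C+t_1(v_1)_{N\setminus N'}+t_2(v_2)_{T'}.$$

The vector $\theta$ is $k$-sparse and has at most $q$ nonzero entries outside $S$. Its mean is $\bar\theta$, and $\theta-\bar\theta$ is supported on $N\cup T$. Stability and (5) give

$$f(u)\le\mathbb Ef(\theta)=f(\bar\theta)+\mathbb E\|\theta-\bar\theta\|_A^2\le f(\bar\theta)+\beta(1-\beta)t_1^2+\alpha(1-\alpha)t_2^2.$$

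Using (13) and minimizing over $t$, we obtain $\Phi(q)\ge1$. Lemma 14(ii) then gives $\Delta(q)\ge0$.

*Proof of (b).* The vector $A(w-u)$ vanishes on $C$. By (11),

$$v_2^\top A(w-u)=(J(0,1))^\top A(w-u)=1/\sqrt y.$$

Stationarity and (12) now imply

$$\frac1{\sqrt y}\le\sqrt{|T|}\,\|A(w-u)\|_\infty\le\nu\sqrt{\frac{|T|}{|N|}}\,\|u_N\|\le\omega\sqrt x\,|a+c|.\qquad■$$

The next lemma shows that this reduction loses nothing.

**Lemma 17** *Given a planar model with $r=1$ and numbers $\bar t\in\mathbb R$ and $\nu>0$, there is an instance with $\kappa^{-1}I\preceq A\preceq I$, and a $k$-sparse vector $u$, such that*

$$\|w-\bar w\|_A=\|w^\circ-(0,\bar t)\|_G,\qquad\|u-\bar w\|_A=\|u^\circ-(0,\bar t)\|_G,$$

*and the following properties hold.*

*(a) If $1\le q\le m$ and $\Delta(q)\ge0$, then $u$ is $q$-stable. If $\Delta(m)>0$, then $u$ is the unique minimizer of (1).*

*(b) If $\omega\sqrt{xy}\,|a+c|\ge1$, then $u$ is $\nu$-stationary.*

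**Proof** Partition the coordinates into sets $C,N,T,O$ of sizes $\bar k-m$, $\ell$, $m$ and $p-k-m$. The set $S=C\cup N$ has size $k$. Let $V$ have columns $\mathbf 1_N/\sqrt\ell$ and $\mathbf 1_T/\sqrt m$. Choose $R>\max\{1,1/\nu\}$, and set

$$A=VGV^\top+I-VV^\top,$$

$$w=R\mathbf 1_C+Vw^\circ,\qquad u=R\mathbf 1_C+Vu^\circ,\qquad\bar w=R\mathbf 1_C+V(0,\bar t).$$

Then $u\in\mathbb R^S$, and $\bar w$ is $\bar k$-sparse. Since $V^\top V=I$, the eigenvalue bounds and norm identities hold. Moreover $f(u)=1$, and every $\theta$ satisfies

$$f(\theta)=\|\theta_C-R\mathbf 1_C\|^2+\|\theta_O\|^2+\|V^\top\theta-w^\circ\|_G^2+\big(\|\theta_{N\cup T}\|^2-\|V^\top\theta\|^2\big).\tag{14}$$

All four terms are nonnegative.

(a) Let $\theta$ be $k$-sparse. If it vanishes at a coordinate of $C$, then $f(\theta)\ge R^2>1$. Assume therefore that $C\subseteq\mathrm{supp}(\theta)$, and put $j=\|\theta_T\|_0$. Then $\|\theta_N\|_0\le\ell-j$.

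If $j=0$, then $V^\top\theta$ lies on the first axis. By (11) and (14), $f(\theta)\ge1$, with equality only for $\theta=u$.

If $j\ge1$, let $\alpha=j/m$ and $\beta=j/\ell$, and write $V^\top\theta=((1-\beta)t_1,\alpha t_2)$. When $\beta=1$, we have $\theta_N=0$ and take $t_1=0$. The Cauchy–Schwarz inequality gives

$$\|\theta_N\|^2\ge(1-\beta)t_1^2,\qquad\|\theta_T\|^2\ge\alpha t_2^2.$$

The last term of (14) is thus at least $\beta(1-\beta)t_1^2+\alpha(1-\alpha)t_2^2$, so $f(\theta)\ge\Phi(j)$.

If $\Delta(q)\ge0$, Lemma 14(ii)–(iii) gives $\Phi(j)\ge1$ for $1\le j\le q$. Every competitor in Definition 1 has $j\le q$, so $u$ is $q$-stable. If $\Delta(m)>0$, the same lemma gives $\Phi(j)>1$ for all $1\le j\le m$. Hence $f(\theta)>1$ for every $k$-sparse $\theta\ne u$.

(b) By (11), $A(w-u)=\mathbf 1_T/\sqrt{my}$, which vanishes on $S$. The entries of $u$ have magnitude $R$ on $C$ and $\sqrt{x/\ell}\,|a+c|$ on $N$. Under the hypothesis, both are at least $1/(\nu\sqrt{my})$. ■

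**Proof [of Lemma 2]** Let $\lambda=\Lambda^2-1$. For a matrix $B$ as above, put $\xi=(\Lambda+|c|)/\lambda$. Then

$$\sqrt x\,\xi=F_1(B)/\lambda,\qquad\sqrt{xy}\,(\xi+|c|)=\Lambda F_2(B)/\lambda.\tag{15}$$

Suppose that a $q$-stable point violates (6). Such a point minimizes $f$ over $\mathbb R^S$. Lemma 16 supplies a model with $r=1$, $0\le a<\xi$ and $\Delta(q)\ge0$. By (15),

$$\ell-q+qx\le qxa^2+(m-q)xy(a+c)^2<\frac{qF_1(B)^2+(m-q)\Lambda^2F_2(B)^2}{\lambda^2}.$$

Replace $B$ by the matrix $B_{x'}$ of Lemma 15. The leftmost expression does not increase, and the rightmost does not decrease. Hence (7) fails at $x'$.

Conversely, suppose that (7) fails at $x$. Take $B=B_x$ and $r=1$, so that $c\ge0$. By (15), $\Delta(q)>0$ at $a=\xi$. By continuity, $\Delta(q)>0$ also holds for some $a\in(0,\xi)$. For this $a$, the minimum in Lemma 14(i) is negative. Lemma 17, applied with a minimizing $\bar t$, gives a counterexample with all the stated properties. ■

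### B.2. Proof of Theorem 4

For $q=m$, divide (7) by $\ell-m+mx$ and take square roots. Since $\ell-m=k-\bar k$, the condition becomes

$$\tau_x(\Lambda+c_x)\le\Lambda^2-1\qquad\text{for all }x\in[1,\kappa].\tag{16}$$

This holds precisely when $\Lambda\ge\Lambda_*$, and $\Lambda_*>1$. Every minimizer of (1) is $m$-stable, so Lemma 2 proves both the bound and its optimality.

The upper estimates in (8) follow from $c_x<1$, $\tau_x\le\tau_\kappa$ and $m\le\bar k$. For the lower estimate, (16) gives

$$\Lambda_*-1\ge\tau_x\frac{\Lambda_*+c_x}{\Lambda_*+1}\ge\tau_x\frac{1+c_x}2\ge\tau_\kappa\frac{\sqrt x+\sqrt x\,c_x}{2\sqrt\kappa},$$

where the last step uses $\tau_x\ge\tau_\kappa\sqrt{x/\kappa}$. The choice $x=\kappa$ gives $\tau_\kappa/2$. The choice $x=\kappa+1-\sqrt\kappa$ has $\sqrt x\ge\sqrt\kappa-\frac12$ and $\sqrt x\,c_x=\sqrt\kappa-1$, and gives $(1-\frac3{4\sqrt\kappa})\tau_\kappa$. ■

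### B.3. Proof of Theorem 7

Condition (7) is closed in $\Lambda$ and fails near $\Lambda=1$, so $\Lambda_q$ is well defined. By Lemma 2, it is the best constant.

*Finiteness.* Let $h=m-q$, and consider the condition

$$hz_x^2<\ell-q+qx\qquad\text{for all }x\in[1,\kappa].\tag{17}$$

If (17) holds, divide (7) by $\Lambda^4$. As $\Lambda\to\infty$, its two sides converge uniformly in $x$ to those of (17). By compactness, (7) holds for large $\Lambda$.

If (17) fails at $x$, the model $(B_x,0,1)$ has $\Delta(q)=hz_x^2-(\ell-q+qx)\ge0$. Lemma 17 with $\bar t=\sqrt{y_x}$ gives an instance with $w=\bar w$ and a $q$-stable point satisfying $\|u-\bar w\|_A=1$. No finite constant is then valid.

It remains to identify (17) with (9). With $s=x-1\in[0,\kappa-1]$, condition (17) says that $s(h\kappa-m)-hs^2<\ell$. If $h\kappa\le m$, both (17) and (9) hold. Otherwise the left side has maximum $(h\kappa-m)^2/(4h)$, attained at $s=(h\kappa-m)/(2h)\le(\kappa-1)/2$. This maximum is less than $\ell$ precisely when (9) holds.

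*Upper estimate.* Since $x\le\kappa$ and $z_x\le\sqrt{xy_x}\le\kappa$, the left side of (7) is at most $\ell\chi^2\Lambda^2(\Lambda+1)^2$. The right side is at least $\ell(\Lambda^2-1)^2$. If $\chi<1$, these two quantities agree at $\Lambda=1/(1-\chi)$.

*Lower estimate.* Assume that $\Lambda=\Lambda_q$ is finite. Apply Lemma 15 to $B=\kappa I$, and use (7) at the resulting $x'$. This gives

$$\ell\chi^2\Lambda^2\le(\ell+q\kappa)(\Lambda^2-1)^2\le\ell(1+\chi^2)(\Lambda^2-1)^2.$$

The estimate follows because $\Lambda^2-1\le2\Lambda(\Lambda-1)$. ■

### B.4. Proof of Theorem 9

We claim that, for $\Lambda>1$, the bound (6) holds at all $\nu$-stationary points if and only if

$$\omega\Lambda\,\frac{(\kappa+1)+(\kappa-1)\Lambda}2\le\Lambda^2-1.\tag{18}$$

By Lemma 15 and the arithmetic–geometric mean inequality, the maximum of $F_2$ over $I\preceq B\preceq\kappa I$ is $((\kappa+1)+(\kappa-1)\Lambda)/2$. It is attained at $B_{(\kappa+1)/2}$.

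If a $\nu$-stationary point violates (6), then Lemma 16(b) and (15) give

$$1\le\omega\sqrt{xy}\,|a+c|<\omega\Lambda F_2(B)/(\Lambda^2-1),$$

so (18) fails. Conversely, suppose that (18) fails, and take $B=B_{(\kappa+1)/2}$ and $r=1$. By (15), some $a\in(0,\xi)$ satisfies $\omega\sqrt{xy}\,(a+c)>1$. Lemmas 14(i) and 17(b) then give a violation of (6). This proves the claim.

Condition (18) can be written as

$$(2-\omega(\kappa-1))\Lambda^2-\omega(\kappa+1)\Lambda-2\ge0.$$

It has no positive solution if $\omega(\kappa-1)\ge2$. Otherwise its smallest positive solution is $\Lambda_{\rm st}$, which exceeds $1$ because the left side is negative at $\Lambda=1$. Equality in (18) gives $\omega\kappa\le\Lambda_{\rm st}^2-1\le\omega\kappa\Lambda_{\rm st}^2$, which proves the two estimates. ■

## Appendix C. Proofs of Main Results in Section 4

### C.1. Proof of Corollary 11

Put $A=\tilde H+\gamma I$. Let $U$ be the union of the supports of $w^{(t-1)}$, $w^{(t)}$ and $\bar w$. Since $|U|\le s$,

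$$H_{UU}\preceq A_{UU}\preceq H_{UU}+2\gamma I\preceq H_{UU}/\epsilon.$$

In particular, $A_{UU}$ has condition number at most $\tilde\kappa$.

Working in $\mathbb R^U$, define $\hat w=w^{(t-1)}-A_{UU}^{-1}\nabla_UF(w^{(t-1)})$. Then

$$\hat w-\bar w=(I-A_{UU}^{-1}H_{UU})(w^{(t-1)}-\bar w)-A_{UU}^{-1}\nabla_UF(\bar w).$$

The operator $I-A_{UU}^{-1}H_{UU}$ is self-adjoint in the $A$-inner product, with spectrum in $[0,1-\epsilon]$. Also $A_{UU}^{-1}\preceq H_{UU}^{-1}$. Therefore

$$\|\hat w-\bar w\|_A\le(1-\epsilon)\|w^{(t-1)}-\bar w\|_A+\Gamma.$$

Completing the square shows that $w^{(t)}$ is an MHT of $\hat w$ in $\mathbb R^U$. If $|U|\le k$, then $w^{(t)}=\hat w$. Otherwise Theorem 4 bounds the expansion ratio by $1+\sqrt{\tilde\kappa\bar k/(k-\bar k)}\le1+\epsilon/2$. In either case,

$$\|w^{(t)}-\bar w\|_A\le(1-\epsilon/2)\|w^{(t-1)}-\bar w\|_A+\tfrac32\Gamma.$$

Iterating this inequality and using $H\preceq A$ proves the result. ■

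### C.2. Proof of Proposition 13

*Upper bound.* Let $E$ be the space of matrices whose columns lie in the sum of the column spaces of $U$ and $\bar W$. Every matrix in $E$ has rank at most $k+\bar k$. Replace $W$ by its $\mathsf A$-orthogonal projection onto $E$. This does not increase $\|W-\bar W\|_{\mathsf A}$, and $U$ remains optimal among the matrices in $E$ of rank at most $k$.

Let $b=\kappa\bar k/(k-\bar k)$, $t=1/(1+b)$ and $Z=\bar W+t(W-\bar W)$. Write the singular value decomposition of $Z$ as a sum of $k+\bar k$ terms, some possibly zero. Each term belongs to $E$. Form $\Theta$ by keeping the leading $\bar k$ terms, together with a uniformly random $k-\bar k$ of the other $k$ terms multiplied by $k/(k-\bar k)$.

Then $\operatorname{rank}\Theta\le k$ and $\mathbb E\Theta=Z$. By the Eckart–Young theorem,

$$\mathbb E\|\Theta-Z\|_F^2=\frac{\bar k}{k-\bar k}\sum_{i>\bar k}\sigma_i(Z)^2\le\frac{\bar k}{k-\bar k}\|Z-\bar W\|_F^2.$$

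Consequently,

$$\|U-W\|_{\mathsf A}^2\le\|Z-W\|_{\mathsf A}^2+\mathbb E\|\Theta-Z\|_{\mathsf A}^2\le\big((1-t)^2+bt^2\big)\|W-\bar W\|_{\mathsf A}^2.$$

The last factor equals $b/(1+b)=\tau_\kappa^2$. The triangle inequality gives the stated bound.

*Lower bound.* Take a vector instance with $\kappa^{-1}I\preceq A\preceq I$ and minimizer $u$. Let $W$, $\bar W$ and $U$ be the diagonal matrices with diagonals $w$, $\bar w$ and $u$. Define

$$\|Z\|_{\mathsf A}^2=\|Z\|_F^2-\|\operatorname{diag}Z\|_{I-A}^2.$$

This form satisfies the hypothesis with $L=1$, and it agrees with $\|\cdot\|_A^2$ on diagonal matrices.

Fix $Z_0$ of rank at most $k$. In $\|Z-W\|_{\mathsf A}^2$, replace the concave term $-\|\operatorname{diag}(Z-W)\|_{I-A}^2$ by its tangent at $Z_0$. The result is an upper bound of the form $\|Z-D\|_F^2+\text{const}$, with $D$ diagonal, and it is exact at $Z_0$. By the Eckart–Young theorem, this upper bound has a diagonal minimizer among matrices of rank at most $k$.

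Thus some diagonal matrix of rank at most $k$ is at least as close to $W$ as $Z_0$ is. It follows that $U$ is a global minimizer. Every expansion ratio of such a vector instance therefore occurs for matrices, and Theorem 4 gives the lower bound. ■
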